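# Rounds of Adaptivity and Monotone Questions in 20 Questions Target Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

A target with known distribution is to be located, in mean squared error, from noisy answers to $n$ binary questions. Adaptive bisection reaches distortion $e^{-\Theta(n)}$. The non-adaptive Aurelian policy of Variani, Lahouel, Bar-Hen and Jedynak reaches $e^{-\Theta(\sqrt n)}$. Both ask only questions that are monotone in the binary digits of the target. We show that they are the two ends of one law: with monotone questions and $r$ rounds of adaptivity, the least distortion is $\exp(-\Theta(n^{r/(r+1)}))$, with constants independent of $r$. Hence $\Theta(\log n)$ rounds are necessary and sufficient for exponential decay. If questions may alternate $a$ times, the exponent has order $\min\{n,(an)^{r/(r+1)}\}$ whenever $a$ or $r$ is bounded. For non-adaptive monotone policies we find the exact constant. It exceeds that of the best repetition policy by the factor $1.1226\ldots$, whatever the channel.

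## 1. Introduction

Let a target $X$ be uniform on $[0,1]$. A player asks $n$ questions of the form "is $X$ in this set?" and then announces an estimate $\hat X$. When the answers are truthful, adaptivity is of no use. Bisection and the dyadic policy, which asks for the first $n$ binary digits of $X$, both isolate an interval of length $2^{-n}$.

Noise separates the two policies. Bisection and its variants still make the distortion $D=E(\hat X-X)^2$ exponentially small in $n$ [2, 3], using $n$ rounds of interaction. Variani, Lahouel, Bar-Hen and Jedynak [1] studied non-adaptive policies that repeat dyadic questions. They showed that their *Aurelian* policy, which repeats a digit less often the less significant it is, has
$$\ln(1/D)=\Theta(\sqrt n).\tag{1}$$
They conjectured that it is optimal among all non-adaptive policies. Taken literally, this is false. A quantizer followed by a good channel code gives exponential decay with no adaptivity, as shown by Merhav [4] and by Chung, Sadler, Zheng and Hero [5]. Such codes, however, ask about sets far more irregular than those of either original policy.

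This leaves two questions. Which policies are subject to the barrier (1)? And how much adaptivity does it take to pass from (1) to the rate of bisection while keeping the questions simple?

The questions "is $X\ge\theta$?" and "is the $k$-th digit 1?" are both *monotone*: changing a digit from 0 to 1 never turns a yes into a no. More generally, a question has *alternation* at most $a$ if its answer changes at most $a$ times as digits are successively switched from 0 to 1. Every question about finitely many digits has finite alternation. We prove that the best policy with $r$ rounds and alternation $a$ has
$$\ln(1/D)\asymp\min\{n,\ (an)^{r/(r+1)}\}.\tag{2}$$
The constants are uniform in $r$ for bounded $a$, and uniform in $a$ for bounded $r$. For monotone questions, one round gives $n^{1/2}$, two give $n^{2/3}$, three give $n^{3/4}$, and order $\log n$ rounds give $n$. Up to logarithmic factors, the same exponents hold for questions computed by polynomial-size circuits of bounded depth.

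In order of magnitude, the conjecture of [1] therefore holds among all monotone policies. We also determine the constant. If $C$ is the Chernoff information of the channel, the best non-adaptive monotone policy has
$$\ln(1/D)\sim\sqrt{\frac{2Cn\ln4}{J}},\qquad J=0.79345\ldots,\tag{3}$$
while the best repetition policy satisfies the same formula with $J$ replaced by 1.

The closest earlier results outside [1] concern codes without feedback. Buresh-Oppenheim, Kabanets and Santhanam [7] and Guo, Malkin, Oliveira and Rosen [8] followed a chain in the cube to show that encoders with no or few negations have poor minimum distance. Viola [9] obtained a similar obstruction for bounded-depth encoders from their low sensitivity. Our converses start from these ideas and from the usual nested-interval argument for searching a list in few rounds. Limited feedback with unrestricted encoders is studied in [10], and random tests of varying density are standard in group testing [11]. To our knowledge, (2) and (3) are new.

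## 2. Information Transmission Equivalent Problem

Write $X=\sum_{k\ge1}X_k2^{-k}$ and identify $X$ with its digit sequence. A *question* is a Borel map $Q:\{0,1\}^{\mathbb N}\to\{0,1\}$. Its true answer is sent through a memoryless channel with output densities $f_0\ne f_1$. We assume that
$$K=\max\{\mathrm{KL}(f_0\|f_1),\mathrm{KL}(f_1\|f_0)\}<\infty,$$
and put
$$Z=\int\sqrt{f_0f_1}\in(0,1),\qquad C=-\min_{0\le\sigma\le1}\ln\int f_0^{1-\sigma}f_1^{\sigma}.$$
The channel is *balanced* if $C=\ln(1/Z)$. The binary symmetric channel and additive Gaussian noise are balanced.

An *$r$-round policy* asks its questions in $r$ batches. Each batch, including its size, may depend on the answers to earlier batches, and at most $n$ questions are asked in every run. Such a policy is a code of length $n$ with $r-1$ uses of noiseless feedback. Randomization cannot lower the distortion, since one may fix the best seed.

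Order digit sequences coordinatewise. A *subcube* is obtained by fixing all but finitely many digits. A *maximal chain* of the subcube starts with the free digits at 0 and switches them to 1 one at a time.

**Definition 1.** The *alternation* of $Q$ is the largest number of changes of $Q$ along an increasing sequence. Its *mean alternation* is the supremum, over subcubes, of the expected number of changes along a uniformly random maximal chain.

Mean alternation is at most alternation. Alternation at most 1 means that $Q$ or its negation is monotone. This class contains digits, thresholds, thresholds on the fractional part of $2^kX$, conjunctions and disjunctions of digits, and majorities with nonnegative weights. A union of $k$ intervals has alternation at most $2k$, and the XOR of $a$ monotone questions has alternation at most $a$. By Markov's theorem (see [6]), a function of finitely many digits with alternation $a\ge1$ needs $\log_2a+O(1)$ negation gates.

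For positive integers $n,r,a$, let $\mathcal E(n,r,a)$ be the supremum of $\ln(1/D)$ over $r$-round policies with at most $n$ questions, each of alternation at most $a$. Put
$$\Lambda(n,r,a)=\min\{n,(an)^{r/(r+1)}\}.$$
Unless stated otherwise, constants depend only on the channel. All remaining proofs are in the Appendix.

## 3. End-to-End Distortion

The converse needs only a bound on the mean alternation.

**Theorem 1.** *Let $a\ge1$. Every $r$-round policy with at most $n$ questions, each of mean alternation at most $a$, satisfies*
$$\ln(1/D)\le(4K+5)\,\Lambda(n,r,a).$$

The proof hides the target on a chain of length $b^r$. Each round is allowed to shorten the chain by a factor $b$. On average only $an/b$ questions could reveal more, and noise can mask all of them with probability $e^{-O(an/b)}$.

**Corollary 1.** *Suppose each question is computed from the digits by an AND/OR/NOT circuit with unbounded fan-in, depth $d$ and size at most $S\ge2$, inputs included. Then every $r$-round policy satisfies*
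$$\ln(1/D)\le c_d\,\big(n\ln^dS\big)^{r/(r+1)},$$
*where $c_d$ depends only on $d$ and the channel.*

## 4. Contraction Coding Scheme

We now match Theorem 1. The policy tries to recover the first $L$ digits $x\in\{0,1\}^L$ with error probability $e^{-L}$. Write $|x-x'|$ for Hamming distance. A *test* is a constant, or the AND or the OR of a set of digits. For a batch $\mathcal B$, let $d_{\mathcal B}(x,x')$ be the number of its questions whose true answers differ at $x$ and $x'$.

**Definition 2 (Contraction policy).** Fix a batch size $n_0$ and a real $\lambda\ge1$. Before each round, let $w(x)$ be the square root of the likelihood of the past answers when the digits are $x$. Among batches of $n_0$ questions, each the XOR of $a$ tests, ask one that minimizes
$$\sum_{x,x'}w(x)w(x')\,|x-x'|^\lambda\,Z^{d_{\mathcal B}(x,x')}.$$
After the last round, decode by maximum likelihood.

The next lemma is the main step. It holds for arbitrary weights, so a misleading round needs no separate detection or backtracking.

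**Lemma 1.** *Let $M=(1-Z)n_0/1152$. For every $w\ge0$ and $\lambda\ge1$, some batch as in Definition 2 satisfies*
$$\sum_{x,x'}w(x)w(x')|x-x'|^\lambda Z^{d_{\mathcal B}(x,x')}\le\theta\sum_{x,x'}w(x)w(x')|x-x'|^\lambda,$$
*where*
$$\theta=e^{-M}+\Big(\frac{8\lambda}{aM}\Big)^\lambda.$$

**Theorem 2.** *There is $c>0$ such that, for all $n,r,a$,*
$$\mathcal E(n,r,a)\ge\frac{c\,\Lambda(n,r,a)}{\min\{r,\,1+\ln a\}}.$$
*Moreover, $\mathcal E(n,r,a)\ge cn$ whenever $r\ge2\ln n/\ln(2a)$.*

For $a=1$ the questions used are single ANDs and ORs. Corollary 1 is therefore sharp up to its logarithms.

**Corollary 2.**

1. *$\mathcal E(n,r,1)=\Theta(n^{r/(r+1)})$, uniformly in $n$ and $r$. More generally, (2) holds whenever $r$ or $a$ is bounded.*
2. *For each sufficiently small $\varepsilon>0$, the least $r$ with $\mathcal E(n,r,a)\ge\varepsilon n$ is $\Theta_\varepsilon\big(1+\ln n/\ln(2a)\big)$, uniformly in $n$ and $a$.*

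## 5. Ladder Coding Scheme

We return to non-adaptive policies. A repetition policy protects a digit equally well for every target. But targets with atypical digit frequencies have exponentially small probability, on the same scale as the distortion, and so need less protection. A monotone question can change only once along a chain, and it pays to place that change where the prior is large.

The gain is governed by a variational problem. Let $\kappa=1/\ln4$. For $A,B\in L^2[0,1]$, put
$$S(A,B)=\int_0^1\!\!\int_0^1A(z)B(z')\operatorname{artanh}\min(z,z')\,dz\,dz',$$
$$\Phi(A)=\int_0^1(2A-A^2)-\kappa S(A,A).$$
Define
$$\varphi(z)=\sum_{j\ge0}c_j\Big(\frac{1-z}2\Big)^j,\qquad c_0=1,\qquad c_{j+1}=\frac{j(j+1)+\kappa}{(j+1)^2}\,c_j .$$
This is the Legendre function $P_\nu$ with $\nu(\nu+1)=-\kappa$.

**Lemma 2.** *The maximum of $\Phi$ is attained at $A_*=\varphi/\varphi(0)$, which is positive and decreasing on $[0,1]$. The maximum equals*
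$$J=\int_0^1A_*=\frac{\sum_jc_j2^{-j}/(j+1)}{\sum_jc_j2^{-j}}=0.79345\ldots$$

The policy is built from a function of $m=\ell^2$ digits, with $\ell$ even. Split $\xi\in\{0,1\}^m$ into $\ell$ consecutive blocks of length $\ell$, and let $(1+z_b)/2$ be the frequency of ones in block $b$. Put
$$G(z)=\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+z}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)=\int_0^{|z|}\operatorname{artanh}v\,dv,\qquad \Gamma(\xi)=\ell\sum_{b=1}^{\ell}G(z_b).$$
The edge of the cube that leaves $\xi$ by switching digit $j$ from 0 to 1 receives the weight
$$\Big\lceil C^{-1}\big((m-j+1)\ln4-\Gamma(\xi)\big)_+\Big\rceil.\tag{4}$$
Let $h(\xi)$ be the largest total weight of an increasing path from $0$ to $\xi$, and let $N=h(1,\ldots,1)$. The function $h$ is increasing, and its increment along an edge is at least the weight of that edge. We call the monotone questions $\mathbf 1\{h\ge i\}$, $1\le i\le N$, a *ladder*.

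**Lemma 3.** *As $\ell\to\infty$,*
$$CN\le\big(J\ln2+O(1/\ell)\big)m^2.$$
*If $\xi$ is uniform and $\tau_j(\xi)$ is the increment of $h$ along the edge through $\xi$ in direction $j$, then*
$$Ee^{-C\tau_j}\le2(\ell+1)^\ell\,4^{-(m-j+1)}.$$

**Definition 3 (Ladder policy).** Fix $\delta>0$ and a prime $q>m$, and let $L=mq$. Give digit number $(j-1)q+y+1$ the label $(j,y)$, for $1\le j\le m$ and $0\le y<q$. For $1\le\alpha<q$ and $0\le\gamma<q$, the *line* $(\alpha,\gamma)$ consists of the $m$ digits
$$(j,\ \alpha j+\alpha^2\gamma\bmod q),\qquad1\le j\le m.$$
For each slope $\alpha$, group the lines into $\lceil q/a\rceil$ *bundles*, each with at most $a$ consecutive values of $\gamma$. The policy asks:

- for each bundle and each $1\le i\le N$, the XOR over its lines of $\mathbf 1\{h(x_{\rm line})\ge i\}$;
- each of the first $L$ digits, $\lceil\delta L\rceil$ times.

All these questions have alternation at most $a$.

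**Theorem 3.** *For every fixed $a$,*
$$\limsup_{n\to\infty}\frac{\mathcal E(n,1,a)}{\sqrt n}\le\sqrt{\frac{2aC\ln4}{J}}.$$
*If $a=1$, or if the channel is balanced, the limit exists and equals the right side. It is approached by ladder policies. For non-adaptive policies that ask only dyadic questions, the corresponding limit is $\sqrt{2C\ln4}$.*

The last value is attained by the Aurelian allocation with its slope $(\ln4)/C$ left unrounded. Monotone questions improve on it by exactly $J^{-1/2}=1.1226\ldots$

## 6. Non-Uniform Distribution

Suppose $X$ is supported on an interval, with density between $\rho_1>0$ and $\rho_2<\infty$ and distribution function $F$. As in [1], let the questions concern the digits of the uniform variable $F(X)$. On the support,
$$\rho_1|x-x'|\le|F(x)-F(x')|\le\rho_2|x-x'|.$$
Estimates of $X$ and of $F(X)$ can therefore be converted into each other at the cost of a constant factor in distortion. This changes $\ln(1/D)$ by a bounded amount, so all the asymptotic statements above remain valid, including the constants of Theorem 3.

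## 7. Conclusion

The rate $\sqrt n$ holds for the best non-adaptive policy with questions of any bounded alternation. Rounds and alternation are two ways to improve it, and they trade off according to (2). With monotone questions, order $\log n$ rounds recover exponential decay, and fewer do not.

Several points remain open. When $r$ and $a$ both grow, Theorems 1 and 2 may differ by the factor $\min\{r,1+\ln a\}$. We have not found the exact constant for $r\ge2$, or for unbalanced channels with $a\ge2$. Finally, the contraction policy takes exponential time to compute.

## 8. Appendix

Let $P_x$ be the density of the answers when the target is $x$, and let $O(x,x')=\int\min(P_x,P_{x'})$. We use three standard facts.

First, maximum likelihood decodes $x$ as $x'\ne x$ with probability at most $O(x,x')$, and
$$O(x,x')\le\int P_x^{1-\sigma}P_{x'}^\sigma\qquad(0\le\sigma\le1).\tag{5}$$

Second, Cauchy–Schwarz gives $O(x,x')\ge\frac12(\int\sqrt{P_xP_{x'}})^2$. By Jensen's inequality, for any law $R$,
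$$O(x,x')\ge\tfrac12\exp\big(-\mathrm{KL}(R\|P_x)-\mathrm{KL}(R\|P_{x'})\big).\tag{6}$$

Third, if $x$ and $x'$ differ only in digit $k$, every estimator satisfies
$$E_x(\hat X-x)^2+E_{x'}(\hat X-x')^2\ge\tfrac12\,4^{-k}O(x,x').\tag{7}$$

### 8.1 Proof of Theorem 1

Each answer carries at most $\ln2$ nats about $X$ given the past. The maximum entropy bound [13] then gives $D\ge4^{-n}/(2\pi e)$, so $\ln(1/D)\le5n$.

For the other bound, fix an integer $b\ge1$, put $L=b^r$, and condition on the digits after the $L$-th. Take a uniformly random maximal chain in the first $L$ digits, and independently choose one of its $L$ edges uniformly. Cut the chain into $b$ equal consecutive segments, cut each of these into $b$ segments, and so on. Let $I_j$ be the segment of depth $j$ that contains the chosen edge, and let $u_j\le v_j$ be its endpoints. Thus $I_0$ is the whole chain and $I_r$ is the chosen edge.

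Define a reference run in which the questions of round $j$ are answered, through the channel, as if the target were $u_j$. For a fixed chain and edge, let $R$ be the law of this run. Call a question of round $j$ *bad* if it is not constant on $I_j$, and let $B$ count the bad questions. Both $u_r$ and $v_r$ lie on every $I_j$. The chain rule for relative entropy therefore gives
$$\mathrm{KL}(R\|P_{u_r})+\mathrm{KL}(R\|P_{v_r})\le2K\,E_RB.\tag{8}$$

Now average over the chain and the edge. Condition on the endpoints of $I_0,\ldots,I_{j-1}$ and on the answers before round $j$. This determines the questions of round $j$. Those answers depend on the chain and the edge only through $u_1,\ldots,u_{j-1}$. Hence $I_{j-1}$ is still a uniformly random maximal chain between its endpoints, and $I_j$ is an independently and uniformly chosen one of its $b$ parts.

A question changes at most $a$ times along $I_{j-1}$ in expectation, so it is bad with conditional probability at most $a/b$. Since at most $n$ questions are asked, $EB\le an/b$.

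For some chain and edge, the right side of (8) is thus at most $2Kan/b$. Each of $u_r$ and $v_r$ has conditional prior probability $2^{-L}$. By (6) and (7), the conditional distortion is at least
$$\tfrac14\,8^{-L}e^{-2Kan/b}.$$
This holds whatever the later digits are, so it also bounds $D$ from below.

Choose $b=\lfloor(an)^{1/(r+1)}\rfloor$. Then $L\le(an)^{r/(r+1)}$ and $an/b\le2(an)^{r/(r+1)}$. Therefore
$$\ln(1/D)\le(4K+\ln8+\ln4)(an)^{r/(r+1)}.\qquad\blacksquare$$

### 8.2 Proof of Corollary 1

For a question restricted to a subcube, let $I(p)$ be the expected number of pivotal free digits when these digits are independent $\mathrm{Ber}(p)$. Switching the digits on at independent uniform times shows that the expected number of changes along a random maximal chain is $\int_0^1I(p)\,dp$.

Boppana's theorem [12] states that a circuit of depth $d$ and size $S$ has $I(1/2)\le I_*=O_d(\ln^{d-1}S)$. The same bound applies to all its restrictions.

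Let $p\le1/2$. Leave each digit free with probability $2p$, set it to 0 otherwise, and then draw the free digits uniformly. The resulting digits are independent $\mathrm{Ber}(p)$, so $2p\,I(p)\le I_*$. Symmetrically, $2(1-p)I(p)\le I_*$ for $p\ge1/2$. Also $I(p)\le S$. It follows that
$$\int_0^1I(p)\,dp\le1+I_*\ln S,$$
and Theorem 1 applies. $\blacksquare$

### 8.3 Proof of Lemma 1

#### 8.3.1 A random batch

Fix a center $z\in\{0,1\}^L$. A *random test of scale* $W'\ge1$ is constant with probability $1/2$. Otherwise, choose $\beta\in\{0,1\}$ uniformly and select each digit $k$ with $z_k=\beta$ independently with probability $1/(2W')$. The test is the OR of the selected digits if $\beta=0$, and their AND if $\beta=1$. In both cases it equals $\beta$ exactly when the target agrees with $z$ on the selected digits.

Let $s=|x-x'|\ge1$, and suppose that $\min(|x-z|,|x'-z|)\le W'$. We claim that
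$$P(\text{the test separates }x\text{ and }x')\ge\tfrac1{72}\min(1,s/W').\tag{9}$$

For one value of $\beta$, the set $\{k:z_k=\beta\}$ contains at least $s/2$ of the digits at which $x$ and $x'$ differ. Let $U$ and $U'$ be the subsets of this set on which the two strings differ from $z$, ordered so that $|U|\le|U'|$. Then $|U|\le W'$ and $|U'\setminus U|\ge s/4$.

The selection misses $U$ with probability at least $1/2$. Independently, it meets $U'\setminus U$ with probability at least
$$1-e^{-s/(8W')}\ge\tfrac19\min(1,s/W').$$
Together these events separate the strings. This value of $\beta$ is used with probability $1/4$, which proves (9).

Next fix any $W>0$, and give the test the scale $\max(1,2^iW)$ with probability $2^{-i-1}$, for $i\ge0$. Put
$$v(x)=\max(1,|x-z|/W),\qquad t=\min(v(x),v(x')).$$
Apply (9) to the index $i$ with $t\le2^i<2t$. The separation probability $p$ of the test satisfies
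$$\frac1{576}\min\Big(\frac1t,\frac s{t^2W}\Big)\le p\le\frac12 .$$
The XOR of $a$ independent such tests separates $x$ and $x'$ with probability
$$\tfrac12\big(1-(1-2p)^a\big)\ge\tfrac14\min(1,2ap).$$
Let $\mathcal B$ consist of $n_0$ independent such XORs. Then
$$EZ^{d_{\mathcal B}(x,x')}\le\exp\Big(-M\min\Big\{1,\frac at,\frac{as}{t^2W}\Big\}\Big).\tag{10}$$

#### 8.3.2 Contraction

We may assume that $w$ is a probability vector. Let $x,x'$ be independent with law $w$, and define $W$ by $W^\lambda=E|x-x'|^\lambda$. If $W=0$ there is nothing to prove. By averaging, some center $z$ satisfies $E|x-z|^\lambda\le W^\lambda$. For this center, $Ev(x)^\lambda\le2$.

Write $v=v(x)$ and $v'=v(x')$. We have
$$t^2\le vv',\qquad st\le2W\max(v,v')\min(v,v')=2Wvv'.$$
Using $e^{-y}\le(\lambda/y)^\lambda$ for $y>0$, we obtain
$$s^\lambda e^{-Ma/t}\le\Big(\frac{2\lambda Wvv'}{aM}\Big)^\lambda,\qquad s^\lambda e^{-Mas/(t^2W)}\le\Big(\frac{\lambda Wvv'}{aM}\Big)^\lambda.$$
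By (10), for every pair $x,x'$,
$$s^\lambda\,E_{\mathcal B}Z^{d_{\mathcal B}(x,x')}\le s^\lambda e^{-M}+\Big(\frac{2\lambda Wvv'}{aM}\Big)^\lambda.$$
Average over $x$ and $x'$. Independence gives $E(vv')^\lambda\le4\le4^\lambda$, so the average is at most $\theta W^\lambda$. Some batch does at least as well as the average. $\blacksquare$

### 8.4 Proof of Theorem 2 and Corollary 2

Let $P_e$ be the probability of decoding the first $L$ digits incorrectly. If $P_e\le e^{-L}$, then $D\le4^{-L}+e^{-L}\le2e^{-L}$.

Put $b=L^{1/r}$. We may assume $r\le L$, because using only $L$ rounds increases $b$ by at most a factor 2.

For the contraction policy, let $w_j$ be the square root of the likelihood after round $j$, and put
$$V_j=\sum_{x,x'}w_j(x)w_j(x')|x-x'|^\lambda .$$
Integrating $V_{j+1}$ over the answers of round $j+1$ gives exactly the quantity minimized in Definition 2. By Lemma 1, this is at most $\theta V_j$.

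We have $V_0\le4^LL^\lambda$, and $|x-x'|^\lambda\ge1$ for $x\ne x'$. Hence (5) with $\sigma=1/2$ yields
$$P_e\le2^{-L}\int V_r\le2^LL^\lambda\theta^r=2^L(b^\lambda\theta)^r.\tag{11}$$
Let $g=3L/r\ge3$. If $b^\lambda\theta\le2e^{-g}$, then $b^\lambda\theta\le e^{-2g/3}$, and (11) gives $P_e\le2^Le^{-2L}\le e^{-L}$.

*First bound.* Take $\lambda=g$, and take the least $n_0$ for which
$$M\ge g\,(1+\ln b+8eb/a).$$
Each of the two terms of $b^\lambda\theta$ is then at most $e^{-g}$. Since $\ln b\le\ln a+b/a$, the number of questions is
$$rn_0=O\big(L(1+\ln a+b/a)\big).\tag{12}$$

*Second bound.* When $r$ is small, a simpler policy removes the term $\ln a$. Put $W_j=b^{r-j}$ and let $z_0$ be arbitrary. In round $j$, ask the random batch of Section 8.3.1 with center $z_{j-1}$ and $W=W_{j-1}$. Let $z_j$ be the maximum likelihood estimate based on that round alone.

Suppose $|x-z_{j-1}|\le W_{j-1}$, as is true for $j=1$. Then $t=1$ for every competitor $x'$. By (5) and (10), the conditional probability that $|x-z_j|\ge W_j$ is at most
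$$2^L\exp\big(-M\min(1,a/b)\big).$$
Take $M\ge3L(1+b/a)$. Since $W_r=1$, we get $P_e\le r2^Le^{-3L}\le e^{-L}$. The number of questions is
$$O\big(rL(1+b/a)\big).\tag{13}$$

With $\mu=\min\{r,1+\ln a\}$, the bounds (12) and (13) show that $O(\mu(L+L^{1+1/r}/a))$ questions suffice. For a sufficiently small constant $c'>0$, the choice $L=\lfloor c'\Lambda/\mu\rfloor$ therefore uses at most $n$ questions. This proves the first assertion of Theorem 2. Bounded values of $L$ are covered by the trivial estimator, which has $D=1/12$.

*Exponential decay.* Let $L\ge8$. If $a\ge L$, then (13) with $r=1$ uses $O(L)$ questions. Otherwise, take
$$r=\lceil2\ln L/\ln(2a)\rceil\le L,\qquad\lambda=2g/\ln(2a),$$
and the least $n_0$ with $M\ge47g$.

Since $r\ln(2a)\le4\ln L$, we have $\lambda\ge1$. Also $b\le\sqrt{2a}$ and $M\ge16\lambda$. Hence
$$b^\lambda e^{-M}\le e^{g-M}\le e^{-g},\qquad\Big(\frac{8\lambda b}{aM}\Big)^\lambda\le(2a)^{-\lambda/2}=e^{-g}.$$
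Thus $P_e\le e^{-L}$ with $O(L)$ questions. Taking $L$ to be a small constant multiple of $n$ proves the second assertion.

Part 1 of Corollary 2, and the upper bound in part 2, follow from Theorems 1 and 2. For the lower bound in part 2, put $c''=(4K+5)/\varepsilon$. If $\mathcal E(n,r,a)\ge\varepsilon n$, Theorem 1 gives $n\le(c'')^{r+1}a^r$. Hence $\ln n=O_\varepsilon(r\ln(2a))$. $\blacksquare$

### 8.5 Proof of Lemma 2

Since $\operatorname{artanh}\min(z,z')=\int_0^{\min(z,z')}(1-v^2)^{-1}dv$, we have
$$S(A,A)=\int_0^1\frac{\big(\int_v^1A\big)^2}{1-v^2}\,dv\ge0 .$$
So $\langle A,B\rangle=\int AB+\kappa S(A,B)$ is an inner product.

The coefficients $c_j$ are positive and decreasing. Thus $\varphi$ is smooth, positive and decreasing on $[0,1]$. The recursion for $c_j$ says that $((1-z^2)\varphi')'=\kappa\varphi$. Integrating from $z$ to 1 gives
$$(1-z^2)A_*'(z)=-\kappa\int_z^1A_* .$$
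A second integration, using $A_*(0)=1$, gives
$$A_*(z)+\kappa\int_0^1A_*(z')\operatorname{artanh}\min(z,z')\,dz'=1 .$$
Consequently $\int A=\langle A,A_*\rangle$ for every $A$, and
$$\Phi(A)=2\langle A,A_*\rangle-\langle A,A\rangle=\int A_*-\langle A-A_*,A-A_*\rangle .$$
The maximum is therefore $\int A_*$. Termwise integration gives the series for $J$. $\blacksquare$

### 8.6 Proof of Lemma 3

A uniform block of length $\ell$ has frequency $(1+z)/2$ with probability at most $e^{-\ell G(z)}$. There are $\ell+1$ possible frequencies, so $Ee^{\Gamma}\le(\ell+1)^\ell$. The increment $\tau_j$ does not depend on $\xi_j$. By (4),
$$Ee^{-C\tau_j}\le4^{-(m-j+1)}E[e^\Gamma\mid\xi_j=0]\le2(\ell+1)^\ell4^{-(m-j+1)}.$$

To bound $N$, fix a maximal chain of $\{0,1\}^m$. An edge of the chain moves some coordinate $z_b$ from a value $z$ to $z+2/\ell$. Associate with it the rectangle
$$\Big(\frac{b-1}\ell,\frac b\ell\Big]\times\Big(z,z+\frac2\ell\Big].$$
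These $m$ rectangles have area $2/m$ each and tile $[0,1]\times[-1,1]$ up to its boundary. We write $(u,z)$ for a point of this region. Since $\ell$ is even, each rectangle lies in the upper half $z\ge0$ or in the lower half $z\le0$.

Call an edge, and its rectangle, *paid* if its weight is positive. For $z>0$, let $A(z)$ be the measure of the set of $u$ for which $(u,z)$ lies in a paid rectangle.

If an edge switches digit $j$, then $m-j+1\le m(1-u+1/\ell)$ throughout its rectangle. The integral of $1-u$ over a subset of $[0,1]$ of measure $A$ is at most $A-A^2/2$. Therefore
$$\sum_{\text{paid, upper}}(m-j+1)\le\frac{m^2}2\Big(\int_0^1\Big(A-\frac{A^2}2\Big)+\frac1\ell\Big).\tag{14}$$

At the starting point $\xi$ of an edge, $\Gamma(\xi)$ is at least $m$ times the integral of $\operatorname{artanh}z$ over the upper rectangles already traversed. Thus each unordered pair of distinct paid upper rectangles $H,H'$ contributes, to the value of $\Gamma$ at the later of the two edges, at least
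$$m\int_{\text{earlier rectangle}}\operatorname{artanh}z\ \ge\ \frac{m^2}2\int_H\int_{H'}\operatorname{artanh}\min(z,z').$$
The omitted double integrals with $H=H'$ sum to at most $(2/m)\int_0^1\operatorname{artanh}z\,dz=(2\ln2)/m$. Hence
$$\sum_{\text{paid, upper}}\Gamma(\xi)\ge\frac{m^2}4\Big(S(A,A)-\frac{2\ln2}m\Big).\tag{15}$$

Combining (14), (15) and Lemma 2,
$$\sum_{\text{paid, upper}}\big((m-j+1)\ln4-\Gamma(\xi)\big)\le\frac{m^2\ln2}2\big(\Phi(A)+O(1/\ell)\big)\le\frac{m^2\ln2}2\big(J+O(1/\ell)\big).$$

The same bound holds for the lower rectangles. There we use $|z|$ in place of $z$ and the rectangles not yet traversed, and we charge each pair to the earlier edge. Rounding in (4) adds at most $m$ to the weight of the chain. $\blacksquare$

### 8.7 Proof of Theorem 3

#### 8.7.1 Lower bound on the distortion

Fix $\varepsilon>0$. In this subsection, implied constants may depend on $\varepsilon$.

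Chernoff's theorem [13] states that
$$\int\min(f_0^{\otimes t},f_1^{\otimes t})=e^{-t(C+o(1))}.$$
The left side is positive for each $t$, so it is at least $c_\varepsilon e^{-(C+\varepsilon)t}$ for all $t\ge0$, for some $c_\varepsilon>0$. The overlap of two product laws is at least the product of the overlaps of their factors. Treating changes from 0 to 1 and from 1 to 0 as two factors, we get
$$O(x,x')\ge c_\varepsilon^2e^{-(C+\varepsilon)t}$$
whenever a non-adaptive policy has $t$ questions that separate $x$ and $x'$.

Let $t_k(x)$ be the number of true answers that change when digit $k$ of $x$ is flipped. Averaging (7) over $x$ gives
$$D\ge\tfrac14c_\varepsilon^2\,4^{-k}\,Ee^{-(C+\varepsilon)t_k(X)}.$$
Put $L=\lfloor\ln(1/D)/\ln4\rfloor$, and let $\nu_0$ be the uniform law of the digits. For any law $\nu$ and any bounded $\psi$, the Gibbs variational inequality reads
$$\ln E_{\nu_0}e^{-\psi}\ge-E_\nu\psi-\mathrm{KL}(\nu\|\nu_0).$$
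It follows that
$$(C+\varepsilon)E_\nu t_k\ge(L-k)\ln4-\mathrm{KL}(\nu\|\nu_0)-O(1).\tag{16}$$

We apply (16) along an increasing path of product laws. For $s\in[-1,1]$ and $k\le L$, put
$$p_k(s)=\frac12+\frac12\int_0^s\mathbf 1\{k\le LA_*(|v|)\}\,dv .$$
Let $\nu_s$ make digit $k$ a $\mathrm{Ber}(p_k(s))$ variable, with all digits independent and the later digits fair. Since $A_*$ is decreasing,
$$\mathrm{KL}(\nu_s\|\nu_0)=\int_0^{|s|}\lfloor LA_*(v)\rfloor\operatorname{artanh}v\,dv\le L\int_0^{|s|}A_*(v)\operatorname{artanh}v\,dv .\tag{17}$$

Couple these laws by setting $x_k(s)=\mathbf 1\{U_k\le p_k(s)\}$, with independent uniform $U_k$, and keeping the later digits fixed. As $s$ increases, $x(s)$ increases, almost surely by one digit at a time. The true answers change at most $an$ times in total. The switching time of digit $k$ is independent of the other digits, and $t_k$ does not depend on digit $k$. Taking expectations gives
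$$an\ge\sum_{k\le L}\int_{-1}^1E_{\nu_s}[t_k]\,p_k'(s)\,ds .$$

Insert (16) and (17), and use the symmetry between $s$ and $-s$:
$$
\begin{aligned}
(C+\varepsilon)an&\ge L^2\int_0^1\Big[\Big(A_*(s)-\frac{A_*(s)^2}2\Big)\ln4-A_*(s)\int_0^sA_*(v)\operatorname{artanh}v\,dv\Big]ds-O(L)\\
&=L^2\,\Phi(A_*)\ln2-O(L)\\
&=L^2J\ln2-O(L).
\end{aligned}
$$
Since $\ln(1/D)\le(L+1)\ln4$, letting $n\to\infty$ and then $\varepsilon\to0$ proves the first assertion.

#### 8.7.2 Distortion of the ladder policy

Fix $\ell$ and $\delta$, and let $q\to\infty$. Decode the first $L$ digits by maximum likelihood and output the midpoint of the corresponding interval. We bound the contribution to $D$ of each nonempty set $\Delta$ of wrongly decoded digits.

Choose a constant $s_0$ with $Z^{\delta s_0}\le1/8$. If $|\Delta|>s_0$, then (5) and the repeated dyadic questions bound the probability of this error by $8^{-L}$. All such sets together contribute at most $4^{-L}$.

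For smaller sets we need two properties of the lines.

First, each digit lies on exactly one line of each slope. Two digits in common determine the slope of a line, so these $q-1$ lines have no other digit in common.

Second, two distinct digits $(j,y)$ and $(j',y')$ share a bundle for fewer than $4a$ slopes. Indeed, sharing a bundle of slope $\alpha$ requires
$$y-y'\equiv\alpha(j-j')+\alpha^2i\pmod q$$
for some integer $i$ with $|i|<a$. For each $i$, this is a nontrivial polynomial equation in $\alpha$ of degree at most two.

Now let $|\Delta|\le s_0$, and let $(j,y)$ be its most significant digit. Put $q'=q-1-4as_0$. There are $q'$ slopes whose bundle through $(j,y)$ contains no other digit of $\Delta$. In each of these bundles, exactly $\tau_j(x_{\rm line})$ true answers differ between $x$ and $x\oplus\Delta$, where the line is the one through $(j,y)$.

If $a=1$, all these answers change in the same direction. We apply (5) with the value of $\sigma$ that is optimal for that direction. If the channel is balanced, we apply (5) with $\sigma=1/2$. In either case each changed answer contributes a factor $e^{-C}$, and every other answer contributes a factor at most 1. Thus
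$$O(x,x\oplus\Delta)\le\exp\Big(-C\sum_{\text{these }q'\text{ lines}}\tau_j(x_{\rm line})\Big).$$

The increments in this sum depend on disjoint sets of digits, so they are independent under the prior. The squared difference between the two midpoints is at most $4^{-(j-1)q}$. By Lemma 3, the set $\Delta$ contributes at most
$$4^{-(j-1)q}\Big(2(\ell+1)^\ell4^{-(m-j+1)}\Big)^{q'}\le\big(2(\ell+1)^\ell\big)^q\,4^{-mq'}.$$

There are at most $(L+1)^{s_0}$ such sets. The digits after the $L$-th are independent of the answers and add $4^{-L}/12$. Therefore
$$\liminf_{q\to\infty}\frac{\ln(1/D)}L\ge\ln4-\frac{\ln\big(2(\ell+1)^\ell\big)}{\ell^2}.$$

The number of questions is $n=(q-1)\lceil q/a\rceil N+L\lceil\delta L\rceil$. By Lemma 3,
$$\lim_{q\to\infty}\frac n{L^2}=\frac N{am^2}+\delta\le\frac{J\ln2}{aC}+O(1/\ell)+\delta .$$
The ratio of consecutive primes tends to 1, so the resulting bound on $\mathcal E(n,1,a)/\sqrt n$ extends to all large $n$. Letting $\ell\to\infty$ and $\delta\to0$ gives
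$$\liminf_{n\to\infty}\frac{\mathcal E(n,1,a)}{\sqrt n}\ge\sqrt{\frac{2aC\ln4}J}.$$

#### 8.7.3 Dyadic questions

If digit $k$ is asked $t_k$ times, then $t_k(x)=t_k$ for all $x$. Summing (16) over $k\le L$ with $\nu=\nu_0$ gives
$$(C+\varepsilon)n\ge L^2\ln2-O(L).$$
Hence $\ln(1/D)\le(1+o(1))\sqrt{2Cn\ln4}$.

Conversely, the posterior mean satisfies $D\le\sum_k4^{-k}e^{-Ct_k}$ [1, Theorem 1]. Take $t_k=\lceil(L-k)(\ln4)/C\rceil$ for $k\le L$, and $t_k=0$ otherwise. This gives $D\le(L+1)4^{-L}$ with $n=L^2(\ln2)/C+O(L)$, which matches the preceding bound. $\blacksquare$
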